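# Implementation Does Not Replace Information: Lower Bounds for Orientation-Blind Formulations of Rank-Limited Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow network $f$ that is narrower than its tokens can be helped by fixed operations, $\widehat m=b+Bf$. Chen and Zhou showed that on spherical latents a tangent projection of the output can remove error that adding the output leaves. We bound how much more any other formulation can remove. We use their model: the chord path, data and noise on one sphere in $\mathbb R^n$, and the reducible field error at output rank $d$. The maps $b$ and $B$ are arbitrary measurable functions of the token and the time, designed with full knowledge of the data distribution except for its orientation.

First, the projection is optimal on every distribution up to a constant factor in rank. Outside an exponentially small set of orientations, any such formulation has at least $1-\delta$ times the error of the projection at rank $O((d+1)/\delta^2)$. Second, for a fixed law of rank $r$ embedded in growing dimension, under the velocity loss, every such formulation pays $\Omega(n)$ on most orientations once $d\le r-2$. On $r$ orthogonal atoms the cost is at least $\frac\pi2n\bigl(1-\frac{d+1}r-o(1)\bigr)$, which the projection attains with one more output dimension. Some extra rank is necessary: at equal rank and low noise, a coordinatewise formulation beats the projection by an arbitrarily large factor. The first result rests on a Helly-type theorem for lines.

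## 1 Introduction

A diffusion transformer of width $d$ writes each token through a linear head, so its outputs lie in an affine subspace of dimension $d$. When tokens have dimension $n>d$, part of the velocity is out of reach (Zheng et al., 2025). Several methods reduce this loss by changing how the output enters the field. Examples are preconditioning (Karras et al., 2022), clean-data prediction (Li & He, 2025) and tangent projection (Kumar & Patel, 2026).

Chen and Zhou (2026a) place these methods in one class, the formulations $\widehat m=b(z,t)+B(z,t)f$. They prove that velocity prediction costs at least $(1-\pi^2/16)(n-d)$ on all data, and that the projection costs nothing on spherical data of rank $r\le d$. The projection gains because its matrix $B$ moves with the input, so the field is no longer confined to one subspace. For the same reason, the Eckart–Young argument behind their lower bounds does not apply to it.

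This suggests a question. The projection is one of the simplest matrices that move with the input. Could a better one halve the error again, or reach zero error at a rank far below $r$? The candidates include nonlinear offsets, coordinatewise gates, and discontinuous maps that use the head as a lookup table. Symmetry does not exclude them, because the head is trained after the data are seen, and one of them does beat the projection (Example 1). We prove lower bounds that hold for all of them.

**Contributions.**

1. *A limit on every distribution.* Suppose a formulation knows the data up to a rotation, and also knows $a$ vectors such as the mean and some principal directions. On all but exponentially few rotations, its error at rank $d$ is at least $1-\delta$ times that of the projection at rank $O((d+a+1)/\delta^2)$ (Theorem 1). This holds for all spherical data and all time weights.
2. *A floor below the rank of the data.* For a fixed low-rank law and the velocity loss, as $n\to\infty$, we give explicit bounds of order $n$ for all formulations that do not know the rotation (Theorem 2). For these formulations the threshold $d\ge r$ can be lowered by at most one.
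3. *The two ways past these limits.* At equal rank, breaking the symmetry can help by an unbounded factor (Example 1). Knowing the covariance also helps. For Gaussian noise and long grids we determine the best worst-case velocity error it allows (Proposition 3).

## 2 Setting: formulations and what they know

### 2.1 Path, field and reducible error

We follow Chen and Zhou (2026a). A clean grid of tokens has law $\mathbf Q$, and $x\in\mathbb R^n$ is the token at a uniformly drawn position. Except in Proposition 3, $|x|=\sqrt n$ and each token receives independent noise $\varepsilon$, uniform on the sphere of radius $\sqrt n$. For $0<t<1$,

$$z=(1-t)x+t\varepsilon,\qquad v=\varepsilon-x=\frac{z-x}{t},\qquad m^*=\frac{z-D}{t},$$

where $D$ is the conditional mean of $x$ given the noisy grid and the position.

The class $\mathcal F_d$ consists of the outputs $f=Wh+\mu$. The *head* $(W,\mu)\in\mathbb R^{n\times d}\times\mathbb R^n$ is shared by all tokens and times. The feature $h\in\mathbb R^d$ is any measurable function of the noisy grid, the position and the time. For a $\sigma$-finite measure $q$ on $(0,1)$, the *reducible error* is

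$$\mathcal E_d(b,B;\mathbf Q)=\inf_{f\in\mathcal F_d}\int\mathbb E\,|b(z,t)+B(z,t)f-m^*|^2\,q(dt).$$

*Velocity weighting* means $q(dt)=dt$. We write $\operatorname{tail}_k$ for the sum of the eigenvalues of a positive semidefinite matrix after the $k$ largest.

On the sphere, $z^\top v$ equals the known function $h_m=(2t-1)(n-|z|^2)/(2t(1-t))$. The *projection* (P) is the formulation

$$\widehat m_{\rm P}=\frac{h_m z}{|z|^2}-\frac1tP_Tf,\qquad P_T=I-\frac{zz^\top}{|z|^2}.$$

Its field error is $t^{-1}P_T(D-f)$. Taking $\mu=0$ and a head with range $V$ gives, for every subspace with $\dim V\le s$,

$$\mathcal E_s(\mathrm P;\mathbf Q)\le\int\mathbb E\operatorname{dist}^2(m^*,V+\mathbb Rz)\,q(dt).\tag{1}$$

In particular the error vanishes for $s\ge n$.

### 2.2 Known information

Let $O$ be Haar distributed on $SO(n)$, and let $O\mathbf Q$ be the law obtained by applying $O$ to every token.

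**Definition 1 (Blind and informed formulations).**

(a) A *blind* formulation is a pair of Borel maps $b(z,t)\in\mathbb R^n$ and $B(z,t)\in\mathbb R^{n\times n}$ of the token's own $z$ and the time. The pair may depend in any way on $\mathbf Q$, $q$ and $d$, but not on $O$.

(b) An *$a$-informed* formulation $(b_O,B_O)$ may also depend, in a Borel way, on $O\zeta_1,\dots,O\zeta_a$, for vectors $\zeta_j$ chosen in advance.

In both cases it is evaluated on $O\mathbf Q$, and the network is optimised after $O$ is drawn.

Velocity prediction, clean-data prediction, scalar preconditioning and (P) are blind. So are the exact compensation (E) and the scalar offload (S) of Chen and Zhou. Using the data mean, or the normal of an affine constraint, costs one vector. Using a principal subspace of dimension $a$ (H. Chen et al., 2026) costs $a$ vectors. We do not assume continuity, equivariance or Bayes-consistency. The error of (P) is the same for every $O$.

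## 3 What a head can fit on a few inputs

A *learner* consists of an $a$-informed formulation, a Borel set $A\subseteq SO(n)$ of positive measure, and a Borel choice of head $(W_O,\mu_O)$ for $O\in A$. In our applications $A$ is the set of orientations on which the formulation does well. The learner's error at an input $z$, a target $y$ and a time $t$ is

$$\phi(z,y,t)=\mathbb E\Bigl[\min_{h\in\mathbb R^d}\bigl|b_O(Oz,t)+B_O(Oz,t)(W_Oh+\mu_O)-Oy\bigr|^2\Bigm|O\in A\Bigr].$$

The noise law is rotation invariant, so rotating the data and the noisy grid rotates $m^*$. Hence

$$\int\mathbb E\,\phi(z,m^*,t)\,q(dt)\tag{2}$$

is the average over $A$ of the reducible error of these heads.

**Proposition 1 (Eckart–Young for arbitrary formulations).** Take any learner, any $N$ triples $(z_l,y_l,t_l)$ and any weights $w_l>0$. Let $F$ be the span of the $\zeta_j$ and the $z_l$. Let $Y$ have the columns $\sqrt{w_l}\,P_{F^\perp}y_l$, and put $\phi_l=\phi(z_l,y_l,t_l)$.

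(a) There is an absolute integer $C_0\ge3$ with the following property. If $k\ge d+1$ is an integer, $a+N\le n/2$ and $\Pr(A)\ge e^{-nk}$, then

$$\sum_lw_l\phi_l\ge\operatorname{tail}_{C_0k}(Y^\top Y).$$

(b) If $a=0$ and $\Pr(A)\ge1/n$, then

$$\sum_lw_l\phi_l\ge\operatorname{tail}_{d+1}(Y^\top Y)-\eta_n\operatorname{tr}(Y^\top Y).$$

Here $\eta_n$ depends only on $n,N,d$ and tends to zero as $n\to\infty$ with $N,d$ fixed.

The proof (Appendix B) conditions on everything the formulation sees at the $N$ inputs. This freezes $b$ and $B$, however irregular they are, while the targets still rotate freely in $F^\perp$.

Proposition 1 removes all $N$ inputs from each target. The projection removes only the token's own input, and it must use one head throughout. By (1), it needs one subspace that passes close to all the lines $y+\mathbb Rz$. The next lemma produces that subspace. The *span* of a set of affine lines is the linear span of their union, and a line may degenerate to a point.

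**Lemma 2 (A Helly-type theorem for lines).** Let $\mathcal L$ be a finite family of affine lines in a Euclidean space. Suppose that among any $M$ members, repetitions allowed, one is within distance $\rho$ of the span of the other $M-1$. Then for every integer $s>128M$, some linear subspace of dimension at most $s$ is within distance $\rho/(1-128M/s)$ of every member.

## 4 Limit I: one projection against all formulations

**Theorem 1 (The projection is optimal up to a constant factor in rank).** There is an absolute constant $c_0>0$ such that the following holds. Let $\mathbf Q$ be any grid law with tokens on the sphere, $q$ any time weights, and $0<\delta<1$. Let $d,a,s$ be nonnegative integers with $d+a+1\le c_0\delta^2s$. Then every $a$-informed formulation satisfies

$$\mathcal E_d(b_O,B_O;O\mathbf Q)\ \ge\ (1-\delta)\,\mathcal E_s(\mathrm P;\mathbf Q)$$

with probability at least $1-e^{-c_0\delta^2ns}$ over $O$.

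The competitor is designed for the particular $\mathbf Q$. It knows the spectrum, the clusters and the dependence between tokens, whereas (P) knows only the norm. The bound has no additive term, so it remains informative when both errors are small. The proof in fact finds one head for (P) that matches the competitor's averaged error $\phi$, up to the factor $1-\delta$, at almost every input and at all times at once.

**Other kinds of information.** The failure probability allows a union bound over $e^{c_0\delta^2ns/2}$ formulations. The conclusion therefore survives, with half the exponent, if the formulation is also told $c_0\delta^2ns/2$ arbitrary bits about the rotated data.

**Other settings.** The sphere enters the proof only through (1). Take instead any data with finite second moment and Gaussian noise. The theorem then holds with $\mathcal E_s(\mathrm P;\mathbf Q)$ replaced by the infimum of the right side of (1) over $V$. That quantity is the error of a rank-$s$ network without bias that has one further scalar output, multiplying $z$.

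## 5 Limit II: a floor below the rank of the data

The constant $c_0$ is small. On low-rank data we obtain explicit constants and a rank ratio close to one. We use the regime of the synthetic experiment of Li and He (2025), in which a fixed law is embedded in spaces of growing dimension.

Fix a law $\nu$ on the unit sphere of $\mathbb R^r\subseteq\mathbb R^n$. Let $\mathbf Q_n$ be any grid law whose token is distributed as $\sqrt n\,c$ with $c\sim\nu$. Define

$$\Delta_s=\min_{\dim V\le s}\mathbb E_\nu\operatorname{dist}(c,V),$$

where $V$ ranges over linear subspaces of $\mathbb R^r$.

**Theorem 2 (A floor for every blind formulation).** Use velocity weighting.

(a) *The projection.* For all $n$ and $s$, $\ \mathcal E_s(\mathrm P;\mathbf Q_n)\le\frac\pi2n\Delta_s$.

(b) *Any law.* Fix $d$, $s\ge d+1$ and $\eta>0$. For all sufficiently large $n$, every blind formulation satisfies, with probability at least $1-1/n$,

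$$\mathcal E_d(b,B;O\mathbf Q_n)\ge\frac\pi2n\Bigl[\Bigl(1-\frac{d+1}{s+1}\Bigr)^{3/2}\Delta_s-\eta\Bigr].$$

(c) *Orthonormal frames.* Suppose $\nu$ is a mixture of uniform laws on orthonormal bases of $\mathbb R^r$. Fix $d<r$ and $\eta>0$. In the same sense,

$$\mathcal E_d(b,B;O\mathbf Q_n)\ge\frac\pi2n\Bigl[1-\frac{d+1}r-\eta\Bigr].$$

Part (c) includes the uniform laws on $\{e_1,\dots,e_r\}$, on $\{\pm e_1,\dots,\pm e_r\}$ and on the unit sphere. For the first two, $\Delta_{d+1}\le1-(d+1)/r$. On these laws, (a) and (c) show that the projection at rank $d+1$ matches every blind formulation at rank $d$, to leading order. They also show that the constant $\pi/2$ cannot be increased.

Distances enter to the first power. A token at distance $\rho$ from the head costs the projection at most $\frac\pi2\sqrt n\,\rho$, and (b) gives a lower bound of the same form.

**Reading the threshold.** Suppose the support of $\nu$ spans $\mathbb R^r$. Theorem 2(b) of Chen and Zhou (2026a) gives zero error for $d\ge r$. For $d\le r-2$ we have $\Delta_{d+1}>0$, so every blind formulation pays $\Omega(n)$ on most orientations. At $d=r-1$ the error can still vanish: the bias lets clean-data prediction fit $r$ atoms exactly.

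**What the subspace is worth.** A formulation that knows the data subspace has error at most

$$\tfrac\pi2\sqrt{nr}\tag{3}$$

already at $d=0$ (Appendix B.3). Thus $r$ known vectors reduce the error from order $n$ to order at most $\sqrt n$, which no blind operation can do at rank $d\le r-2$. Since (P) is blind, this also shows that Theorem 1 fails if $a=s+2$ is allowed.

## 6 Where the projection can be beaten

Theorem 1 gives the projection extra rank. Without it the statement is false, even with $1-\delta$ replaced by an arbitrarily small constant.

**Example 1 (Reading signs from the input).** Let $n\ge d+3$, and let the data be a single image with the $2(d+1)$ tokens $\pm\sqrt n\,e_1,\dots,\pm\sqrt n\,e_{d+1}$. Let $q$ be a unit mass at a time $t\le\min\{1/2,(d+1)^{-1/2}\}$. Consider the blind formulation

$$b=z/t,\qquad B=-\operatorname{diag}(\operatorname{sgn}z)/t,\qquad \operatorname{sgn}0=1 .$$

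The network supplies the magnitudes of the coordinates, and the input supplies their signs. Then

$$\mathbb E_O\,\mathcal E_d(b,B;O\mathbf Q)\le32\,nt,\qquad \mathcal E_d(\mathrm P;\mathbf Q)\ge\frac{n-d-2}{8(d+1)} .$$

The ratio tends to zero with $t$.

A full covariance matrix is more information than Theorem 1 allows. Chen and Zhou (2026a, Proposition 5) show that the LMMSE offload is then best among affine $b$ and scalar $B$. In the worst case it is asymptotically best among all formulations.

**Proposition 3 (Known covariance).** Use standard Gaussian noise and velocity weighting, with no norm constraint. Let $\mathcal Q$ contain all laws of $L$-token grids whose token has mean zero and a given covariance, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Then

$$\frac\pi2\sum_{j>d}\sqrt{\lambda_j}-\frac{\pi}{2\sqrt L}\sum_j\sqrt{\lambda_j}\ \le\ \inf_{b,B}\sup_{\mathbf Q\in\mathcal Q}\mathcal E_d(b,B;\mathbf Q)\ \le\ \frac\pi2\sum_{j>d}\sqrt{\lambda_j},$$

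where the infimum is over all Borel maps of $(z,t)$. The LMMSE offload satisfies the upper bound.

## 7 Related work

**Rank and bottleneck bounds.** The output-rank floor is due to Zheng et al. (2025). Chen and Zhou (2026a) introduce the model used here and bound the error of formulations with scalar $B$. Their later paper (2026b) compares such floors with trained networks. Kim (2026) and Kang et al. (2026) prove floors under linear input bottlenecks, the latter for every scalar skip coefficient. George and Macris (2026) analyse a rank-constrained score model with a linear skip. These results concern specified output maps. We know of no earlier lower bound that covers an arbitrary $B(z,t)$.

**Choice of target.** Jin and Wang (2026) optimise a scalar mixture of targets for linear denoisers. Martin et al. (2026) derive a spectral mixture that is optimal for Gaussian data; it is the offload in Proposition 3. Liang et al. (2026) study the cost of carrying the input through the residual stream, which our model does not charge for.

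**Unknown orientation.** Wang (2026) bounds the score risk of estimators confined to a dictionary that is independent of the orientation. Here the features $h$ are unrestricted and may depend on the orientation. Competing with a rival that knows the distribution up to a symmetry is the form of instance optimality studied by Orlitsky and Suresh (2015) and Valiant and Valiant (2016).

**Tools.** Counting sign patterns to obstruct nonlinear approximation is Warren's (1968) method. Our entropy estimate combines it with the random separation argument of Dudley (1978); Zhang and Kileel (2023) give related covering bounds. The maximal-volume argument is classical (Goreinov & Tyrtyshnikov, 2001). The duality step in Lemma 2 follows Alon and Kleitman (1992). The closest statement to that lemma that we know is the Helly theorem of Gao, Langberg and Schulman (2008), which finds a point near a family of flats rather than a subspace.

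## 8 Discussion

### 8.1 Consequences for design

Within this model, operations that ignore the orientation of the data are worth at most a constant factor in rank beyond the projection, at any fixed relative accuracy. Matching rank $s$ with a much narrower network requires, on a typical orientation, order $s$ known vectors or order $ns$ bits. A formulation that reads several tokens, a change of path or a change of latent coordinates lies outside the class we bound.

### 8.2 What is not settled

We have not optimised $c_0$, and Theorem 1 gives no useful number at $n=768$. We do not know whether its factor $\delta^{-2}$ is needed. Theorem 2 is asymptotic at fixed $r$. For the uniform law on a sphere it leaves a gap between $1-(d+1)/r$ and $\Delta_d\le\sqrt{1-d/r}$. All our bounds concern field error, and they do not by themselves bound sample quality.

## 9 Conclusion

Chen and Zhou showed that the operation applied to a narrow network's output matters. For spherical data of unknown orientation, their projection already obtains what any per-token formulation can, up to a constant factor in rank and a small relative error. On fixed low-rank laws, two missing dimensions force every blind formulation to pay a velocity error proportional to the token dimension.

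## References

- N. Alon and D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.* 96, 1992.
- H. Chen, J. Ackermann, M. Kim, G. Wetzstein and L. Guibas. Asymmetric flow models. arXiv:2605.12964, 2026.
- S. Chen and J. Zhou. Information is not implementation: known structure and generative learnability in visual latent spaces. arXiv:2611.40541, 2026a.
- S. Chen and J. Zhou. Small generative models learn better in latent coordinates shaped by large ones. arXiv:2612.34467, 2026b.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.
- J. Gao, M. Langberg and L. Schulman. Analysis of incomplete data and an intrinsic-dimension Helly theorem. *Discrete Comput. Geom.* 40, 2008.
- A. J. George and N. Macris. Denoising score matching in diffusion models: the effect of rank constraints on generalization. arXiv:2610.20850, 2026.
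- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.
- Q. Jin and C. Wang. Understanding and learning prediction targets in diffusion models. arXiv:2601.21419, 2026.
- G. Kang, P. Liu, B. Qian and X. Cheng. The noise-transmission burden of diffusion network. arXiv:2610.34834, 2026.
- T. Karras, M. Aittala, T. Aila and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
- A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- D. Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.
- A. Kumar and V. M. Patel. Learning on the manifold. arXiv:2602.10099, 2026.
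- T. Li and K. He. Back to basics: let denoising generative models denoise. arXiv:2511.13720, 2025.
- T. Liang et al. Residual-stream burden shapes representation learning in diffusion transformers. arXiv:2609.33895, 2026.
- S. Martin, A. Gagneux, Q. Bertrand, R. Emonet and M. Massias. Beyond the manifold hypothesis: hybrid spectral parameterizations for flow matching. arXiv:2609.32432, 2026.
- A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NeurIPS*, 2015.
- G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Wang. Denoising is Stein. arXiv:2611.04043, 2026.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.
- Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond. arXiv:2311.05116, 2023.
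- B. Zheng, N. Ma, S. Tong and S. Xie. Diffusion transformers with representation autoencoders. arXiv:2510.11690, 2025.

## A Conventions and cited results

For matrices, $|\cdot|$ is the Frobenius norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The letter $C$ denotes absolute constants. We use four standard results.

**(F1) Sign patterns.** If $L\ge p$, then $L$ polynomials of degree at most $\ell$ in $p$ real variables realise at most $(8e\ell L/p)^p$ sign patterns in $\{-1,0,1\}^L$ (Warren, 1968; Goldberg & Jerrum, 1995, Corollary 2.1).

**(F2) Concentration.** If $O$ is Haar on $SO(m)$ and $g$ is $\lambda$-Lipschitz, then $\Pr(|g(O)-\mathbb Eg(O)|>\tau)\le2\exp(-m\tau^2/(C\lambda^2))$ (Vershynin, 2018, Theorem 5.2.7).

**(F3) Chaining.** Let a process on a set $\mathcal U$ have increments of subgaussian norm at most $\kappa|\omega-\omega'|$. With probability at least $1-2e^{-\tau^2}$, its oscillation is at most
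$$C\kappa\Bigl(\int_0^\infty\sqrt{\log\mathcal N(\mathcal U,\epsilon)}\,d\epsilon+\tau\operatorname{diam}\mathcal U\Bigr),$$
where $\mathcal N$ is the covering number (Vershynin, 2018, Theorem 8.1.6).

**(F4) Selection.** The projection of a Borel subset of a product of Polish spaces is universally measurable and admits a universally measurable section (Kechris, 1995, Theorems 18.1 and 21.10).

For a fixed head the best $h$ is a measurable least-squares solution, and the resulting error is Borel in $(O,W,\mu)$. By (F4), the event $\{\mathcal E_d<\tau\}$ is measurable. After a null set is discarded, it carries a Borel choice of heads with error below $\tau$.

Put $u=t/(1-t)$. Then $z$ is proportional to $x+u\varepsilon$, and $dt/t^2=du/u^2$. For $\alpha,\gamma\ge0$,

$$\int_0^\infty\min_g\bigl[(1-g)^2\alpha^2+g^2u^2\gamma^2\bigr]\frac{du}{u^2}=\frac\pi2\alpha\gamma,\tag{4}$$

since the minimum is $\alpha^2\gamma^2u^2/(\alpha^2+\gamma^2u^2)$ when $\alpha\gamma>0$, and zero otherwise.

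## B Proofs

### B.1 A few inputs, and families of lines

**Proof of Proposition 1.** Write $O=O_0O_1$. Here $O_0$ is Haar on $SO(n)$, and $O_1$ is independent and Haar on the rotations that fix $F$ pointwise. Identify $F^\perp$ with $\mathbb R^m$.

Given $O_0$, the vectors $Oz_l$ and $O\zeta_j$ are fixed. So are the values of $b_O$ and $B_O$ at the $N$ inputs. Apply $\sqrt{w_l}\,P_{F^\perp}O_0^\top$ to the $l$-th residual. This shows that the weighted sum of squared errors is at least $\operatorname{dist}^2(O_1Y,\mathcal X)$, where

$$\mathcal X=\bigl\{[\,b_l+B_l(Wh_l+\mu)\,]_{l\le N}:\ W,\mu,h_1,\dots,h_N\bigr\}\subseteq\mathbb R^{m\times N}$$

and $b_l,B_l$ depend only on $O_0$. Hence

$$\sum_lw_l\phi_l\ge\mathbb E[\operatorname{dist}^2(O_1Y,\mathcal X)\mid A].\tag{5}$$

*(a)* Let $K=C_0k$, with $C_0$ chosen below. We may assume $\operatorname{rank}Y>K$. Put $\sigma=\sigma_K(Y)$. Choose a contraction $\Theta$ such that $Y'=Y\Theta$ has singular values $\min\{\sigma_j(Y),\sigma\}$. Then

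$$|Y'|^2=K\sigma^2+\operatorname{tail}_K(Y^\top Y).$$

Let $\mathcal U$ consist of $0$ and the normalised nonzero elements of $\mathcal X\Theta$. Put $\Xi=\sup_{\omega\in\mathcal U}\langle O_1Y',\omega\rangle$. For $X\in\mathcal X$,

$$|O_1Y-X|^2\ge|O_1Y'-X\Theta|^2\ge|Y'|^2-\Xi^2.\tag{6}$$

We next bound the entropy of $\mathcal U$. The set $\mathcal X\Theta$ is the image of a map of degree at most two in $n(d+1)+Nd\le p:=2nk$ variables. Take $J$ unit vectors in $\mathcal U$ that are $\epsilon$-separated, where $\epsilon\le1$, and suppose $\log J\ge p$.

A Gaussian linear functional has opposite signs on a given pair with probability at least $\epsilon/\pi$. By a union bound, some $L=\lceil2\pi\epsilon^{-1}\log J\rceil\le8\epsilon^{-1}\log J$ functionals separate all pairs. Composing them with the quadratic map and applying (F1) gives $J\le(16eL/p)^p$. For $\xi=p^{-1}\log J$ this implies $e^\xi\le128e\,\xi/\epsilon$. Since $\xi\le e^{\xi/2}$,

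$$\log J\le2p\log(128e/\epsilon).$$

This also holds when $\log J<p$. The entropy integral in (F3) is therefore at most $C\sqrt p$.

Given $O_0$, the process $\langle O_1Y',\omega\rangle$ is centred. By (F2), it satisfies (F3) with $\kappa=C\sigma/\sqrt m$. Thus $\Xi\le C\sigma(\sqrt p+\tau)/\sqrt m$ except with probability $2e^{-\tau^2}$. Conditional on $A$, the exceptional probability is at most $2e^{nk-\tau^2}$. Integrating this tail and using $m\ge n/2$ gives

$$\mathbb E[\Xi^2\mid A]\le Ck\sigma^2 .$$

This $C$ does not depend on $K$. Choose an integer $C_0\ge\max\{C,3\}$. Then (5) and (6) give the claim.

*(b)* We may assume $|Y|=1$, and that $n$ is large, taking $\eta_n=1$ otherwise. Condition on $O_0$, and regard $g=O_1Y$ as a unit vector in $\mathbb R^{n'}$ with $n'=mN$. It has mean zero and covariance $\Sigma=m^{-1}Y^\top Y\otimes I_m$.

For fixed $H=(h_1,\dots,h_N)$, the elements of $\mathcal X$ are $\bar b+T_H\theta$. Here $\theta=(W,\mu)\in\mathbb R^{n(d+1)}$ and $T_H$ is affine in $H$. For $\xi>0$ put $R_H=(I+T_HT_H^\top/\xi)^{-1}$ and

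$$f_H(g)=(g-\bar b)^\top R_H(g-\bar b)=\min_\theta\bigl(|g-\bar b-T_H\theta|^2+\xi|\theta|^2\bigr).$$

As $\xi\downarrow0$, $\inf_Hf_H(g)$ decreases to $\operatorname{dist}^2(g,\mathcal X)$. We have $0\preceq R_H\preceq I$, $\operatorname{rank}(I-R_H)\le n(d+1)$ and $n-m\le N$. Therefore

$$\mathbb Ef_H(g)\ge\operatorname{tr}(R_H\Sigma)\ge\operatorname{tail}_{n(d+1)}(\Sigma)\ge\operatorname{tail}_{d+1}(Y^\top Y)-\frac{N(d+1)}m .$$

If $\bar b^\top R_H\bar b>4$, then $f_H(g)\ge1\ge\operatorname{tail}_{d+1}(Y^\top Y)$, and such $H$ can be ignored. For the other $H$, the function $f_H$ is $6$-Lipschitz on the unit ball. Moreover the entries of $R_H$, of $R_H\bar b$ and of $\bar b^\top R_H\bar b$ lie in $[-4,4]$.

Each of these entries is a ratio of polynomials of degree at most $2n'$ in the $dN$ variables $H$, with positive denominator. Compare each entry with every multiple of $(n')^{-3}$ in $[-4,4]$. By (F1), the outcomes divide the $H$ into at most $n^{C(N,d)}$ classes; for $d=0$ there is at most one. Within a class, the functions $f_H$ differ by at most $4/n'$ on the unit ball.

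Apply (F2) with $\tau=n^{-1/4}$ to one member of each class. For large $n$, except with probability $n^{-2}$,

$$\inf_Hf_H(g)\ge\operatorname{tail}_{d+1}(Y^\top Y)-\frac{N(d+1)}m-\frac4{n'}-n^{-1/4}.$$

The estimate is uniform in $\xi$ and $O_0$. By monotonicity in $\xi$, it holds for $\operatorname{dist}^2(g,\mathcal X)$. Conditional on $A$, it fails with probability at most $1/n$. Now use (5). ∎

**Lemma B.1 (Maximal volume).** Call vectors *$\rho$-independent* if each is at distance at least $\rho>0$ from the span of the others.

(a) If the $N$ columns of $Y$ are $\rho$-independent and $K<N$, then

$$\sum_{j>K}\sigma_j^2\ge N\rho^2(1-K/N)^2,\qquad\sum_{j>K}\sigma_j\ge N\rho(1-K/N)^{3/2}.$$

(b) Let $\mathcal C$ be compact and span more than $s$ dimensions. Then, for some $\rho>0$, it contains $s+1$ points that are $\rho$-independent, and it lies within distance $\rho$ of an $s$-dimensional subspace.

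*Proof.* (a) The $l$-th diagonal entry of $(Y^\top Y)^{-1}$ is the inverse squared distance of column $l$ from the span of the others. So $\sum_j\sigma_j^{-2}\le N/\rho^2$. Apply the power mean inequality to the $N-K$ smallest singular values.

(b) Choose $s+1$ points spanning a parallelepiped of maximal volume. Take the one closest to the span $V$ of the others, and let $\rho$ be its distance. A point of $\mathcal C$ farther than $\rho$ from $V$ could replace it and increase the volume. ∎

**Proof of Lemma 2.** *Step 1: a random subspace.* Call an entry of a list of $2M$ lines *far* if its distance from the span of the other entries exceeds $\rho$. By hypothesis, fewer than $M$ entries are far. If the list is drawn independently from any distribution on $\mathcal L$, its last entry is therefore far with probability less than $1/2$.

Apply the minimax theorem to the finite game in which one player chooses a line and the other chooses $2M-1$ lines. It gives a random subspace $S$, of dimension at most $4M$, with

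$$\Pr(\operatorname{dist}(\ell,S)\le\rho)\ge\tfrac12\qquad\text{for every }\ell\in\mathcal L.$$

*Step 2: one point on each line.* On the event $\operatorname{dist}(\ell,S)\le\rho$, choose a point $p_\ell(S)\in\ell$ within $\rho$ of $S$. Order $\ell$, and let $p_\ell$ be a median of $p_\ell(S)$ conditional on this event. Each of the events $p_\ell(S)\le p_\ell$ and $p_\ell(S)\ge p_\ell$ has probability at least $1/4$.

Let $S'$ be an independent copy of $S$. With probability at least $1/16$, the point $p_\ell$ lies between $p_\ell(S)$ and $p_\ell(S')$. By convexity it is then within $\rho$ of $S+S'$, which has dimension at most $8M$.

*Step 3: a fixed subspace.* If the points $p_\ell$ span at most $s$ dimensions, we are done. Otherwise Lemma B.1(b) gives $\rho'$, an $s$-dimensional subspace within $\rho'$ of all of them, and $s+1$ of them that are $\rho'$-independent. Some realisation of $S+S'$ is within $\rho$ of $J\ge(s+1)/16>8M$ of these points. The Eckart–Young theorem and Lemma B.1(a) give

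$$J\rho^2\ge J\rho'^2(1-8M/J)^2.$$

Hence $\rho'\le\rho/(1-128M/s)$. ∎

### B.2 Limit I

**Proof of Theorem 1.** We may assume $s<n$. Set

$$c_0=\frac1{10240\,C_0},\qquad k=\lceil c_0\delta^2s\rceil,\qquad K=C_0k,\qquad M=\lceil4K/\delta\rceil .$$

Since $c_0\delta^2s\ge d+a+1\ge1$, we have $k\le2c_0\delta^2s$ and $M\le5K/\delta\le\delta s/1024$. Also $a\le s/4$. Thus

$$a+M\le n/2,\qquad K/M\le\delta/4,\qquad128M/(s-a)\le\delta/4 .$$

Suppose the theorem fails. Then for some finite $\tau<(1-\delta)\mathcal E_s(\mathrm P;\mathbf Q)$, the event $A=\{\mathcal E_d<\tau\}$ has probability greater than $e^{-nk}$. Choose heads on $A$ with error below $\tau$. For this learner, (2) is at most $\tau$.

*Finitely many inputs.* Take finitely many triples $(z,y,t)$ with $\phi<\infty$, and an integer $j\ge1$. Let $\Pi$ be the projection orthogonal to $\zeta_1,\dots,\zeta_a$. Give each triple the weight $w=1/(\phi+1/j)$ and the line

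$$\sqrt w\,\Pi y+\mathbb R\,\Pi z .$$

For any $M$ of the triples, Proposition 1(a) gives $\operatorname{tail}_K(Y^\top Y)\le M$. By Lemma B.1(a), some column of $Y$ is within $(1-K/M)^{-1}$ of the span of the other columns. That distance equals the distance from the corresponding line to the span of the other $M-1$ lines.

Lemma 2 now gives a subspace of dimension at most $s-a$ within $(1-\delta/4)^{-2}$ of all the lines. Add the vectors $\zeta_1,\dots,\zeta_a$, and enlarge the result to a subspace $V_j$ of dimension $s$. Since $(1-\delta/4)^4\ge1-\delta$, each of our triples satisfies

$$(1-\delta)\operatorname{dist}^2(y,V_j+\mathbb Rz)\le\phi(z,y,t)+1/j .$$

*All inputs.* Choose a dense sequence in $\{(z,y,\phi(z,y,t)):\phi<\infty\}\subseteq\mathbb R^{2n+1}$, and construct $V_j$ from its first $j$ terms. A subsequence of the $V_j$ converges to an $s$-dimensional subspace $V$. The function $\operatorname{dist}(y,V+\mathbb Rz)$ is jointly continuous in $(V,z,y)$ wherever $z\notin V$. Taking limits, first in $j$ and then along the dense sequence, gives

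$$(1-\delta)\operatorname{dist}^2(y,V+\mathbb Rz)\le\phi(z,y,t)\qquad\text{whenever }z\notin V.$$

The noise gives no mass to an affine hyperplane, so $z\notin V$ almost surely at each $t$. Put $y=m^*$ and integrate. By (1) and (2), $(1-\delta)\mathcal E_s(\mathrm P;\mathbf Q)\le\tau$, a contradiction. ∎

### B.3 Limit II

**Proof of (3).** Let $\Pi$ be the projection onto the data subspace. The estimate $g\,\Pi(x+u\varepsilon)$ of $x$ has mean squared error $(1-g)^2n+g^2u^2r$. By (4), the best $g=g(t)$ gives total velocity loss $\frac\pi2\sqrt{nr}$. This bounds the reducible error of that formulation. It also bounds the irreducible loss $\int\mathbb E|v-m^*|^2dt$. ∎

**Proof of Theorem 2.** *(a)* Take $V$ attaining $\Delta_s$. By Jensen's inequality,

$$\mathbb E\operatorname{dist}^2(m^*,V+\mathbb Rz)\le t^{-2}\,\mathbb E\operatorname{dist}^2(x,V+\mathbb Rz).$$

Fix $x$, subtract $g(x+u\varepsilon)$ from it, and project orthogonally to $V$. The expected squared norm is at most $(1-g)^2\operatorname{dist}^2(x,V)+g^2u^2n$. By (4), this $x$ contributes at most $\frac\pi2\sqrt n\operatorname{dist}(x,V)$. Average over $x$ and use (1).

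*Reduction for (b) and (c).* Suppose one of the claims fails for infinitely many $n$. Along these $n$, (F4) gives learners with $\Pr(A)\ge1/n$ whose mean reducible error is below the stated bound. For a unit vector $c\in\mathbb R^r$ and $x=\sqrt n\,c$, define

$$\psi(c)=\frac2{\pi n}\int_0^1\mathbb E_\varepsilon\,\phi\bigl((1-t)x+t\varepsilon,\ \varepsilon-x,\ t\bigr)\,dt .$$

The minimum over $h$ in $\phi$ can only lower the loss. So the mean total velocity loss is at least $\frac\pi2n\,\mathbb E_\nu\psi$. The irreducible part is $o(n)$ by the proof of (3). It therefore suffices to show that $\mathbb E_\nu\psi$ is at least the bracket in (b) or (c), with $o(1)$ in place of $\eta$.

*An inequality for $N$ tokens.* Fix $N$ and $0<\xi<1$. For unit vectors $c_l\in\mathbb R^r$ and numbers $\gamma_l\in[\xi,2]$, let $U$ have the columns $c_l/\gamma_l$. We claim that, uniformly in these choices,

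$$\sum_{l=1}^N\frac{\psi(c_l)}{\gamma_l}\ge\sum_{j>d+1}\sigma_j(U)-o(1).\tag{7}$$

By compactness it is enough to treat sequences along which $U^\top U$ converges to some $G$. Fix $u>0$. Choose times and weights by

$$\frac{t_l}{1-t_l}=\gamma_lu,\qquad w_l=\frac{t_l^2}{n\gamma_l^2}.$$

Take independent noises $\varepsilon_l$, and put $x_l=\sqrt n\,c_l$, $z_l=(1-t_l)x_l+t_l\varepsilon_l$ and $y_l=\varepsilon_l-x_l$. Let $E$ have the columns $\varepsilon_l/\sqrt n$. In Proposition 1, $F$ is then the column space of $U+uE$, and $Y=-P_{F^\perp}U$.

As $n\to\infty$, $E^\top E\to I$ and $U^\top E\to0$ in probability. Hence

$$Y^\top Y\to G-G(G+u^2I)^{-1}G=u^2G(G+u^2I)^{-1}$$

in probability, and $|Y|^2\le N/\xi^2$. If $g_j$ are the eigenvalues of $G$ in decreasing order, Proposition 1(b) gives

$$\liminf_n\sum_lw_l\,\mathbb E_\varepsilon\phi_l\ge\sum_{j>d+1}\frac{u^2g_j}{g_j+u^2}.$$

Integrate against $du/u^2$ and apply Fatou's lemma. On the left, $w_l\,du/u^2=dt_l/(n\gamma_l)$, so the integral is $\frac\pi2\sum_l\psi(c_l)/\gamma_l$. On the right it is $\frac\pi2\sum_{j>d+1}\sqrt{g_j}$. This proves (7).

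*(c)* Apply (7) to an orthonormal basis, with $N=r$ and all $\gamma_l=1$. The right side is $r-d-1-o(1)$. Divide by $r$ and average over the bases in the mixture.

*(b)* Let $N=s+1$, and let $\mathcal C$ be the closure of $\{c/(\psi(c)+\xi):\psi(c)\le1\}$. By (7), every matrix with $N$ columns in $\mathcal C$ has $\sum_{j>d+1}\sigma_j\le N+o(1)$. By Lemma B.1, some $V\subseteq\mathbb R^r$ with $\dim V\le s$ is within

$$\Lambda=(1+o(1))\Bigl(1-\frac{d+1}{s+1}\Bigr)^{-3/2}$$

of all of $\mathcal C$. Thus $\operatorname{dist}(c,V)\le\Lambda(\psi(c)+\xi)$ when $\psi(c)\le1$. For large $n$ this also holds when $\psi(c)>1$, because $\operatorname{dist}(c,V)\le1\le\Lambda$. Averaging gives $\Delta_s\le\Lambda(\mathbb E_\nu\psi+\xi)$. Since $\xi$ is arbitrary, the claim follows. ∎

### B.4 The example and the known covariance

**Derivation for Example 1.** The coordinatewise absolute values of the rotated tokens form at most $d+1$ vectors. They lie in an affine subspace of dimension $d$, so a network that reads the position can output them.

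Coordinate $i$ then has field error $4x_i^2/t^2$ if $z_i$ and $x_i$ have different signs, and zero otherwise. Different signs require $|x_i|\le u|\varepsilon_i|$. After averaging over $O$, the token is uniform on the sphere and independent of $\varepsilon$. For $n\ge3$ its coordinates have density at most $1/2$, and $\mathbb E|\varepsilon_i|^3\le3$. Therefore

$$\mathbb E\bigl[x_i^2\,\mathbf 1\{|x_i|\le u|\varepsilon_i|\}\bigr]\le\tfrac12\cdot\tfrac23\,u^3\cdot3=u^3 .$$

Since $u\le2t$, the total error is at most $32nt$.

For (P), fix a head and let $\Pi$ be the projection orthogonal to the range of $W$. Some token $x$ has $|\Pi x|^2\ge n/(d+1)\ge t^2n$. Replacing $x$ by $-x$ if necessary, the vector $y=\Pi(x-\mu)$ satisfies $|y|\ge|\Pi x|$. Then $|\Pi z|\le2|y|$, and

$$\operatorname{dist}(y,\mathbb R\Pi z)=\frac{|y|}{|\Pi z|}\operatorname{dist}(\Pi z,\mathbb Ry)\ge\frac t2|\Pi'\varepsilon| .$$

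Here $\Pi'$ is the projection orthogonal to $x$, $\mu$ and the range of $W$. The field error at this position is at least $t^{-2}\operatorname{dist}^2(y,\mathbb R\Pi z)$, whose mean is at least $(n-d-2)/4$. The position has probability $1/(2(d+1))$. ∎

**Proof of Proposition 3.** Let $D_{\rm lin}$ be the LMMSE estimate of $x$ from the token's own $z$. For the upper bound take $\widehat m=(z-D_{\rm lin}-f)/t$, with a head spanning the top $d$ eigenvectors. These directions are fitted exactly. In each remaining direction, Jensen's inequality bounds the mean square of $D-D_{\rm lin}$ by that of $x-D_{\rm lin}$. By (4), direction $j$ contributes at most $\frac\pi2\sqrt{\lambda_j}$.

For the lower bound, let the grid consist of $L$ copies of one Gaussian token. Fix a formulation and a head. Given $t$ and the token's own $z$, the field lies in a fixed affine subspace of dimension at most $d$. The conditional velocity loss is therefore at least $\operatorname{tail}_d\operatorname{Cov}(v\mid z)$.

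This covariance has eigenvalues $t^{-2}\lambda_ju^2/(\lambda_j+u^2)$, which increase with $\lambda_j$. By (4), the total loss is at least $\frac\pi2\sum_{j>d}\sqrt{\lambda_j}$. Averaging the $L$ noisy tokens divides the noise variance by $L$, so (4) bounds the irreducible loss by $\frac\pi2L^{-1/2}\sum_j\sqrt{\lambda_j}$. Subtracting gives the claim. ∎
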